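# On Universality and Identifiability of Signatures Between Itô and Stratonovich

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Itô and Stratonovich signatures are the members $\theta=0$ and $\theta=1/2$ of a one-parameter family. Guo, Wang, Zhang, and Zhao proposed tuning this parameter to combine their statistical advantages, and asked whether the intermediate signatures are universal. We settle this question in mean square for the predictors used in their regression, namely the signature of a Brownian motion or Ornstein–Uhlenbeck process without time augmentation. In dimension $d\ge2$, the signature spans a dense subspace of $L^2$ if and only if
$$|\theta|\ \ge\ \frac{\sqrt d}{d+1}.$$
For Brownian motion, the same threshold governs estimation. Below it, the prediction error controls every regression coefficient uniformly in the truncation order, and Lasso is consistent without an irrepresentable condition. At and above it, every signature component is a limit of combinations of higher-order components, and no coefficient can be estimated uniformly in the truncation order. Each member of the family is therefore either universal or identifiable, and none is both.

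**Keywords:** Signature transform, Universal approximation, Identifiability, Phase transition, Lasso

## 1 Introduction

**Background and Problem Statement.** The signature of a path is the sequence of its iterated integrals (Chen, 1957). Linear regression on the signature is attractive for two reasons. With enough components it should approximate any function of the path, and its coefficients should be interpretable.

For a stochastic path, both properties depend on the choice of integral. Guo et al. (2025) study this dependence for Lasso regression. They show that the Itô components of Brownian motion are uncorrelated across orders, whereas the Stratonovich components can violate the irrepresentable condition of Zhao and Yu (2006). Their conclusion proposes interpolating between the two integrals in order to balance their advantages. It leaves open whether the resulting signatures are universal.

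Subsequent work gives positive answers after enlarging the set of predictors. Harang et al. (2024) use polynomials in the signature. Ceylan et al. (2026) treat the whole interpolating family after adding time and quadratic variation to the path; see also Ceylan and Prömel (2025) and Guo et al. (2026). Time augmentation, however, creates exact linear relations among the predictors (Bourdon et al., 2026), and the consistency theorems of Guo et al. (2025) concern the signature of the process itself.

For that signature, the answer was known at the two classical parameters. The Stratonovich signature of multidimensional Brownian motion determines the path (Le Jan and Qian, 2013), so it spans $L^2$ by Chevyrev et al. (2026, Theorem 2.4). The Itô signature does not, because its Wiener chaos kernels are constant. The first argument needs the shuffle identity, and the second needs constant kernels. Neither applies at an intermediate parameter.

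**Main Results and Contribution.** We determine the answer for every parameter and every dimension $d\ge2$. Let $\theta$ be the weight of the right endpoint in the Riemann sums, and put
$$\theta_d=\frac{\sqrt d}{d+1}.$$

First, the signature is universal exactly when $|\theta|\ge\theta_d$ (Theorem 1). The threshold lies strictly between Itô and Stratonovich. It does not depend on the horizon, the correlations, or the speeds of mean reversion.

Second, for Brownian motion, the coefficients are identifiable exactly when $|\theta|<\theta_d$ (Theorem 2). No choice of $\theta$ therefore combines the universality of Stratonovich with the identifiability of Itô. Below the threshold, even the time average of the path cannot be approximated (Theorem 3), although the signature still determines the path (Proposition 1).

Third, we derive the statistical consequences. A coefficient can be estimated uniformly over all truncation orders exactly when $|\theta|<\theta_d$ (Theorem 4). In that range, Lasso estimates a fixed model consistently as the truncation order grows (Theorem 5). The support recovery results of Guo et al. (2025) and Horvath et al. (2026) require an irrepresentable condition. Our estimation bound needs no condition on the correlations.

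**Notation.** A word $w$ is a finite sequence of letters in $\{1,\dots,d\}$. Its length is $|w|$, and $\emptyset$ is the empty word. A *series* is a formal sum $c=\sum_w c_we_w$ with real coefficients and product $e_ue_v=e_{uv}$. A *polynomial* is a series with finitely many nonzero coefficients, and $\beta$ always denotes a polynomial. We write $\langle c,x\rangle=\sum_wc_wx_w$. The constant $C$ may change from line to line.

**Outline.** Section 2 gives the definitions, Section 3 states the results, Section 4 gives two applications, and Section 5 concludes. The Electronic Companion contains the proofs.

## 2 Background

### 2.1 Definition of the $\theta$-Signature

Throughout, $d\ge2$ and $T>0$. We consider
$$X_t=\Gamma Z_t,\qquad dZ^i_t=-\kappa_iZ^i_t\,dt+dB^i_t,\qquad Z_0=0, \tag{1}$$
where $B$ is a standard $d$-dimensional Brownian motion, $\Gamma$ is invertible, and $\kappa_i\ge0$. We call $X$ a Brownian motion if all $\kappa_i$ vanish, and an Ornstein–Uhlenbeck (OU) process otherwise.

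**Definition 1 ($\theta$-signature).** For $\theta\in\mathbb R$, set $S^\emptyset_t=1$ and
$$S^{wi}_t=\int_0^tS^w_s\,dX^i_s+\theta\,[S^w,X^i]_t,$$
where the integral is Itô's. The $\theta$-signature is $S_t=\sum_wS^w_te_w$. We write $S^{w,\theta}_t$ when the parameter matters.

The corresponding Riemann sums give weight $1-\theta$ to the left endpoint and $\theta$ to the right endpoint. The parameter of Guo et al. (2025) is $\tau=1-\theta$.

### 2.2 Universality and Identifiability

We measure approximation by the mean squared prediction error.

**Definition 2 (Universality).** The $\theta$-signature is *universal* if the variables $\langle\beta,S_T\rangle$ are dense in $L^2(\sigma(X_t:t\le T))$.

**Definition 3 (Identifiability).** The $\theta$-signature is *identifiable* if, for every word $w$, there is a constant $C_w$ such that
$$\beta_w^2\le C_w\,\mathbb E\langle\beta,S_T\rangle^2\quad\text{for all polynomials }\beta.$$

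Identifiability means that no component lies in the closed span of the others. In regression terms, each uncentered variance inflation factor stays bounded as the truncation order grows.

### 2.3 Lasso Regression

Let $S_{(1)},\dots,S_{(N)}$ be the time-$T$ signatures of independent copies of $X$. We observe the paths and
$$y_n=\langle\beta,S_{(n)}\rangle+\xi_n,\qquad n=1,\dots,N. \tag{2}$$
The errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, independent of the paths. Put $s_w^2=\mathbb E(S_T^w)^2$ and $\hat s_w^2=N^{-1}\sum_n(S^w_{(n)})^2$. The standardized Lasso estimator at truncation order $K$ is any minimizer $\hat\beta$ of
$$\frac1N\sum_{n=1}^N\big(y_n-\langle b,S_{(n)}\rangle\big)^2+\lambda\sum_{|w|\le K}\hat s_w|b_w| \tag{3}$$
over polynomials $b$ of degree at most $K$. The number of predictors is $p=(d^{K+1}-1)/(d-1)$.

## 3 Theoretical Results

### 3.1 The Threshold for Universality

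**Theorem 1 (Universality).** *Let $X$ be given by (1). Its $\theta$-signature is universal if and only if $|\theta|\ge\theta_d$. In that case, for every $K$, the components of order greater than $K$ already span a dense subspace.*

Table 1 lists some values. The threshold approaches the Itô parameter as the dimension grows.

**Table 1.** The threshold, to three decimals.

| $d$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\theta_d$ | 0.471 | 0.433 | 0.400 | 0.287 | 0.099 |
| Corresponding $\tau$ | 0.529 | 0.567 | 0.600 | 0.713 | 0.901 |

At the threshold, the proof constructs explicit combinations of components that converge to $\int_0^tS^u_s\,ds$ for any word $u$. The signature thus supplies its own time augmentation.

Below the threshold, the failure concerns linear approximation only. No information is lost.

**Proposition 1.** *Let $X$ be given by (1), and let $\theta\ne1/2$. Then $S_T$ generates $\sigma(X_t:t\le T)$ up to null sets.*

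### 3.2 The Threshold for Identifiability

**Theorem 2 (Identifiability).** *Let $X$ be a Brownian motion. Its $\theta$-signature is identifiable if and only if $|\theta|<\theta_d$. In that case, there is $C=C(d,\theta,\Gamma)$ such that*
$$\sum_{|w|=k}\beta_w^2\ \le\ C^{k+1}\,\frac{k!}{T^k}\ \mathbb E\langle\beta,S_T\rangle^2 \tag{4}$$
*for every $k\ge0$ and every polynomial $\beta$, whatever its degree.*

For the Itô signature of standard Brownian motion, orthogonality gives (4) with $C=1$. Theorem 2 says that a bound of this form survives precisely up to $\theta_d$. The next result shows how little can be approximated in this range.

**Theorem 3.** *Let $X$ be a Brownian motion and $|\theta|<\theta_d$. If a variable with a finite Wiener chaos expansion lies in the closed span of the components $S^w_T$, then it is a finite linear combination of them. In particular, neither $X^1_{T/2}$ nor $\int_0^TX^1_t\,dt$ lies in the closed span.*

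**Origin of the Threshold.** Write $\theta=\varepsilon/(1+\varepsilon^2)$ with $|\varepsilon|<1$. Lemma B.1 gives a change of basis in which an energy identity for the signature is diagonal. With constant weights, every nonempty word contributes to the growth of the energy with the sign of $1-d\varepsilon^2$. This quantity vanishes exactly when $|\theta|=\theta_d$, and both sides of the transition are proved from this identity. We note that $2\theta_d$ is also the spectral radius of simple random walk on the $(d+1)$-regular tree (Kesten, 1959).

### 3.3 Consistency of Signature Regression

Let $\mathcal B$ be the set of polynomials, of any degree, with $\mathbb E\langle\beta,S_T\rangle^2\le1$.

**Theorem 4 (Uniform estimation).** *Let $X$ be a Brownian motion, consider model (2), and fix a word $w$.*

*(a) If $|\theta|<\theta_d$, there are estimators $\tilde\beta_w$ with $\sup_{\beta\in\mathcal B}\mathbb E|\tilde\beta_w-\beta_w|\to0$ as $N\to\infty$.*

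*(b) If $|\theta|\ge\theta_d$, then for every $N$, every $M>0$, and every estimator $\tilde\beta_w$,*
$$\sup_{\beta\in\mathcal B}\mathbb P\big(|\tilde\beta_w-\beta_w|\ge M\big)\ge\tfrac12 .$$

Part (b) imposes no sparsity on $\beta$. It does not exclude the recovery of particular sparse models.

**Theorem 5 (Lasso).** *Let $X$ be a Brownian motion, $|\theta|<\theta_d$, and $k\ge0$. There is $C=C(d,\theta,\Gamma,T,k)$ with the following property. Suppose that $\beta$ has degree at most $k$, that $K\ge k$ and $\delta\in(0,1/2)$, and that*
$$N\ge C\,9^Kp^2/\delta,\qquad \lambda=\sigma\sqrt{32\log(2p/\delta)/N}.$$
*Then, with probability at least $1-2\delta$, every minimizer of (3) satisfies*
$$\sum_{|w|\le K}s_w|\hat\beta_w-\beta_w|\le C\lambda .$$

The constant does not depend on $K$. We have not optimized the sample size requirement.

## 4 Applications

### 4.1 Learning Option Payoffs

Let $X$ be a Brownian motion and put $\bar X=T^{-1}\int_0^TX^1_t\,dt$. The at-the-money Asian call $\bar X^+$ can be learned to arbitrary accuracy from the $\theta$-signature if and only if $|\theta|\ge\theta_d$.

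Sufficiency follows from Theorem 1. For necessity, note that the closed span is invariant under $X\mapsto-X$. If it contains $\bar X^+$, it also contains $\bar X^+-(-\bar X)^+=\bar X$. Theorem 3 excludes this below the threshold.

### 4.2 Impact of Mean Reversion

Guo et al. (2025) observe numerically that the Itô signature loses its advantage under strong mean reversion. Mean reversion does not move the threshold for universality, but it can destroy identifiability.

**Proposition 2.** *Let $X$ be given by (1). Suppose that some $\kappa_i>0$ satisfies $(1-2\theta)\kappa_iT\ge1-e^{-2\kappa_iT}$. Then the $\theta$-signature is not identifiable.*

In particular, once some $\kappa_iT\ge0.8$, the Itô signature is neither universal nor identifiable. The Stratonovich signature remains universal.

## 5 Conclusion

Interpolation between the Itô and Stratonovich signatures of Brownian motion produces a sharp transition. At $|\theta|=\sqrt d/(d+1)$, identifiability ends and universality begins.

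Three questions remain. We do not obtain approximation rates above the threshold, or the growth of the constant in (4) as the threshold is approached. We do not determine the threshold for losses other than squared error. Finally, the proofs use a constant diffusion matrix, so state-dependent volatility needs further work.

---

# Electronic Companion

## A Technical Details

An invertible linear map of the path acts on order $k$ of the signature by its $k$-th tensor power. This preserves the span of each order and changes the constant in (4) by at most a factor $C^k$. We may therefore take $\Gamma=I$ in Theorems 1–3 and Propositions 1–2. Unless stated otherwise, $X=B$ below. With $q=\sum_ie_ie_i$, Definition 1 becomes
$$dS_t=S_t\Big(\sum_ie_i\,dB^i_t+\theta q\,dt\Big),\qquad S_0=e_\emptyset .$$

**Shifts.** For a polynomial $x$, define the right shift $A_x$ on series by $\langle A_xc,z\rangle=\langle c,zx\rangle$. Then $A_xA_{x'}=A_{xx'}$. We abbreviate $A_w=A_{e_w}$ and $Q=A_q=\sum_iA_i^2$. Put
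$$Y_t(c)=\langle c,S_t\rangle,\qquad G_t(c,c')=\mathbb E[Y_t(c)Y_t(c')],\qquad G_t(c)=G_t(c,c).$$
For polynomials $c$, Itô's formula gives
$$dY_t(c)=\sum_iY_t(A_ic)\,dB^i_t+\theta Y_t(Qc)\,dt, \tag{A.1}$$
$$\frac{d}{dt}G_t(c)=\sum_iG_t(A_ic)+2\theta G_t(c,Qc). \tag{A.2}$$

**Chaos Expansion.** Variation of constants gives $S_t=e^{\theta tq}+\sum_i\int_0^tS_se_ie^{\theta(t-s)q}\,dB^i_s$. Iterating, we find that the kernel of $Y_t(c)$ against $dB^{i_1}_{t_1}\cdots dB^{i_k}_{t_k}$, on $0\le t_1\le\dots\le t_k\le t$, is
$$f_{i_1\dots i_k}(t_1,\dots,t_k)=\big\langle c,\ e^{\theta t_1q}e_{i_1}e^{\theta(t_2-t_1)q}\cdots e_{i_k}e^{\theta(t-t_k)q}\big\rangle. \tag{A.3}$$

**Symmetries.** By (A.3) and the Itô isometry, $G_t(c)$ is unchanged when every word in $c$ is reversed. The dilation $(\delta_\Lambda c)_w=\Lambda^{|w|}c_w$ satisfies
$$G_t(\delta_\Lambda c)=G_{\Lambda^2t}(c),\qquad A_i\delta_\Lambda=\Lambda\,\delta_\Lambda A_i. \tag{A.4}$$
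Define the random polynomial $\beta^t$ by $\langle\beta^t,z\rangle=\langle\beta,S_tz\rangle$. Chen's identity $S_{t+s}=S_tS_{t,t+s}$ and independence of increments give
$$\mathbb E\,G_s(A_w\beta^t)=G_{t+s}(A_w\beta). \tag{A.5}$$

**Infinite Series.** Call $c$ *admissible* if $|c_w|\le C^{|w|+1}$ for some $C$. Shifts, dilations, reversal, and products preserve admissibility.

If $|w|=n$, then $S^w_t$ is a sum of at most $2^n$ terms. Each is $\theta^j$ times an iterated integral with $j$ time differentials and $n-2j$ Itô differentials. Such an integral has second moment at most $t^n/(n-j)!$. Hence
$$\|S^w_t\|_2\le (C\sqrt t)^n\big/\sqrt{\lceil n/2\rceil!}. \tag{A.6}$$
For admissible $c$, the series $Y_t(c)$ therefore converges absolutely in $L^2$, locally uniformly in $t$. By truncation, (A.1), (A.2), (A.4), and reversal invariance hold for admissible series.

**Change of Parameter.** For $0<\rho\le1$, let $U_\rho$ multiply the $k$-th Wiener chaos by $\rho^k$. It is a self-adjoint contraction with dense range. Formula (A.3) gives
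$$U_\rho S^{w,\theta}_T=\rho^{|w|}S^{w,\theta/\rho^2}_T. \tag{A.7}$$
We use the hypercontractivity theorem of Nelson (1973): $U_\rho$ is a contraction from $L^2$ to $L^{1+\rho^{-2}}$. In particular, $\|F\|_4\le3^{K/2}\|F\|_2$ if $F$ has no chaos above order $K$.

## B Lemmas and Proofs

### B.1 Lemmas

**The Energy Identity.** Let $|\theta|\le\theta_d$, so that $|\theta|<1/2$. Define $\varepsilon\in(-1,1)$ and $\chi\in(0,1]$ by
$$\theta=\frac{\varepsilon}{1+\varepsilon^2},\qquad\chi=\frac{1-\varepsilon^2}{1+\varepsilon^2}.$$
Then $d\varepsilon^2\le1$, with equality exactly when $|\theta|=\theta_d$.

Fix $r\ge1$. Put $b_0=0$ and $b_n=r^n$ for $n\ge1$. Define polynomials by $P_\emptyset=e_\emptyset$ and
$$e_iP_w=b_{|w|+1}P_{iw}-\varepsilon\, b_{|w|}P_{i^{-1}w}. \tag{B.1}$$
Here $i^{-1}w=v$ if $w=iv$. A term indexed by $i^{-1}w$ is zero if $w$ does not begin with $i$. The $P_w$ are a weighted variant of the Wick polynomials of free probability; see Anshelevich and Mashburn (2021) for recursions of this type.

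Unfolding (B.1) writes $P_w$ as a sum over the tilings of $w$ by single letters and adjacent pairs of equal letters. Each pair is deleted and contributes a factor $\varepsilon/r$. Each single letter is kept and contributes $r^{-l}$, where $l$ is its position counted from the right. In particular, $\{P_w:|w|\le K\}$ is a basis of the polynomials of degree at most $K$.

On sequences indexed by words, define
$$(D_iy)_w=b_{|w|+1}y_{iw},\qquad(D_i^*y)_w=b_{|w|}y_{i^{-1}w},\qquad M_i=D_i-\varepsilon D_i^* .$$

**Lemma B.1.** *Let $c$ be admissible and put $y_w(t)=\langle c,S_tP_w\rangle$. Suppose that $\sum_wr^{2|w|}\mathbb Ey_w(t)^2$ is locally bounded in $t$. Then $V(t)=\sum_w\mathbb Ey_w(t)^2$ is absolutely continuous, and*
$$V'(t)=\chi\sum_w\big(b_{|w|}^2-d\varepsilon^2b_{|w|+1}^2\big)\,\mathbb Ey_w(t)^2 .$$

*Proof.* By (A.1) and (B.1), coordinatewise,
$$dy=\sum_iM_iy\,dB^i+\theta\sum_iM_i^2y\,dt.$$
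Apply Itô's formula to each $y_w^2$, integrate in time, and sum over $w$. The hypothesis makes all sums absolutely convergent. We obtain
$$V'=\mathbb E\sum_i\big(|M_iy|^2+2\theta\langle M_i^*y,M_iy\rangle\big).$$
With $u=D_iy$ and $v=D_i^*y$, the $i$-th summand is
$$|u-\varepsilon v|^2+2\theta\langle v-\varepsilon u,u-\varepsilon v\rangle=\chi\big(|u|^2-\varepsilon^2|v|^2\big).$$
The cross terms cancel because $\theta(1+\varepsilon^2)=\varepsilon$. Finally, $\sum_i|D_iy|^2=\sum_wb_{|w|}^2y_w^2$ and $\sum_i|D_i^*y|^2=d\sum_wb_{|w|+1}^2y_w^2$. $\square$

**At the Threshold.** In Lemmas B.2–B.4, we take $|\theta|=\theta_d$ and $r=1$. Let $\mathcal H$ be the space of series with
$$\|c\|_{\mathcal H}^2=\sum_w\langle c,P_w\rangle^2<\infty.$$
Since the $P_w$ form a basis, $c\mapsto(\langle c,P_w\rangle)_w$ identifies $\mathcal H$ with $\ell^2$.

**Lemma B.2.** *The space $\mathcal H$ consists of admissible series and is invariant under reversal and under each $A_i$. Moreover:*

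*(a) Every $c\in\mathcal H$ satisfies $\int_0^\infty G_t(c)\,dt<\infty$.*

*(b) There are $c_1,\dots,c_d\in\mathcal H$ with $\sum_jA_jc_j=0$ and $(c_j)_\emptyset=\mathbf 1_{\{j=1\}}$.*

*Proof.* Define the left shift by $\langle A_i'c,z\rangle=\langle c,e_iz\rangle$. By (B.1), it acts on $\ell^2$ as $M_i$, whose norm is at most $2$. Since $|c_\emptyset|\le\|c\|_{\mathcal H}$, we get $|c_w|\le2^{|w|}\|c\|_{\mathcal H}$.

For $r=1$, the tiling formula is symmetric under reversal. Reversal is therefore an isometry of $\mathcal H$, and it exchanges $A_i'$ with $A_i$.

(a) Expanding $S_t$ gives $|y(t)|\le\sum_v2^{|v|}|S_t^v|\,\|c\|_{\mathcal H}$. By (A.6), Lemma B.1 applies. Since $d\varepsilon^2=1$, only the empty word contributes, so $V'=-\chi G_t(c)$. As $V\ge0$, the integral is at most $\|c\|_{\mathcal H}^2/\chi$.

(b) Set $\zeta_w=(\varepsilon/d)^k$ if $w=j_1j_1\cdots j_kj_k1$ for some $k\ge0$, and $\zeta_w=0$ otherwise. Then
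$$|\zeta|^2=\sum_{k\ge0}d^k(\varepsilon/d)^{2k}=\sum_{k\ge0}d^{-2k}<\infty,$$
because $d\ge2$. We have $\sum_jD_j^2\zeta=\varepsilon\zeta$. We also have $\sum_jD_j^*D_j\zeta=\zeta$, since $\zeta_\emptyset=0$. Thus $\sum_jM_jD_j\zeta=0$, while $(D_j\zeta)_\emptyset=\mathbf 1_{\{j=1\}}$. Let $c_j$ be the reversal of the series with coordinates $D_j\zeta$. $\square$

**Lemma B.3.** *If $c\in\mathcal H$ and $u$ is a nonempty word, then $\sup_{t\le T}G_t(e_u\,\delta_\Lambda c)\to0$ as $\Lambda\to\infty$.*

*Proof.* By reversal, it suffices to treat $(\delta_\Lambda c)e_u$. For a single letter, (A.1) gives
$$Y_t\big((\delta_\Lambda c)e_i\big)=\int_0^tY_s(\delta_\Lambda c)\,dB^i_s+\theta\int_0^tY_s(A_i\delta_\Lambda c)\,ds .$$
By (A.4), its $L^2$ norm for $t\le T$ is at most
$$\frac1\Lambda\Big(\int_0^\infty G_s(c)\,ds\Big)^{1/2}+\frac{|\theta|}{\Lambda}\int_0^{\Lambda^2T}G_s(A_ic)^{1/2}\,ds .$$
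The first term tends to zero. Split the second integral at a fixed time $s_0$ and apply Cauchy–Schwarz. The upper limit of the second term is at most $|\theta|\big(T\int_{s_0}^\infty G_s(A_ic)\,ds\big)^{1/2}$, which is arbitrarily small by Lemma B.2(a).

For a longer word $u=vij$, we have
$$dY\big((\delta_\Lambda c)e_{vij}\big)=Y\big((\delta_\Lambda c)e_{vi}\big)\,dB^j+\theta\mathbf 1_{\{i=j\}}Y\big((\delta_\Lambda c)e_v\big)\,dt .$$
Both integrands tend to zero in $L^2(dt\otimes\mathbb P)$. This follows by induction on $|u|$, and from $\int_0^TG_t(\delta_\Lambda c)\,dt\to0$ when $v$ is empty. $\square$

**Lemma B.4.** *Let $\mathcal C$ be the closed span of the processes $S^u$ in the norm $\sup_{t\le T}\|\cdot\|_2$. If $Y\in\mathcal C$, then $\int_0^\cdot Y\,ds$ and $\int_0^\cdot Y\,dB^i$ belong to $\mathcal C$.*

*Proof.* Both integrals are bounded operators in this norm, so we may take $Y=S^u$. With $c_j$ from Lemma B.2(b), put
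$$\gamma_\Lambda=\sum_je_{u1}\,(\delta_\Lambda c_j)\,e_j .$$
This series is admissible, so $Y(\gamma_\Lambda)\in\mathcal C$. Its shifts are $A_j\gamma_\Lambda=e_{u1}\delta_\Lambda c_j$. The product rule $A_j(xz)=x\,A_jz+z_\emptyset A_jx$ gives
$$Q\gamma_\Lambda=\Lambda\,e_{u1}\,\delta_\Lambda\Big(\sum_jA_jc_j\Big)+\sum_j(c_j)_\emptyset A_je_{u1}=e_u .$$
Consequently,
$$Y_t(\gamma_\Lambda)=\theta\int_0^tS^u_s\,ds+\sum_j\int_0^tY_s(e_{u1}\delta_\Lambda c_j)\,dB^j_s .$$
The last sum tends to zero by Lemma B.3. Since $\theta\ne0$, we get $\int_0^\cdot S^u\,ds\in\mathcal C$ for every $u$. It follows that
$$\int_0^\cdot S^u\,dB^i=S^{ui}-\theta\int_0^\cdot Y(A_ie_u)\,ds\in\mathcal C.\qquad\square$$

**Below the Threshold.** In Lemmas B.5–B.8, we assume $|\theta|<\theta_d$. No constant depends on $\beta$ or on its degree. Put
$$a_j(t)=\sum_{|w|=j}G_t(A_w\beta),\qquad[\beta]_T^2=\int_0^T(T-t)G_t(\beta)\,dt .$$
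We first bound the coefficients of $\beta$ by the time-averaged norm $[\beta]_1$, and then bound that norm by $G_1(\beta)^{1/2}$. Two standard devices from partial differential equations appear: absorption in weighted interior estimates, and the compactness–uniqueness argument.

**Lemma B.5.** *There is $R=R(d,\theta)\ge1$ such that, for all $j\ge0$ and $T>0$,*
$$\int_0^T(T-t)^{j+1}a_j(t)\,dt\le R^jj!\,[\beta]_T^2 .$$

*Proof.* Choose $r>1$ such that $\nu=|\varepsilon|\sqrt d\,r<1$.

*Step 1: an estimate with a remainder.* Take $c=\beta$ in Lemma B.1. Let $x_m$ be the Euclidean norm of $(Y_t(A_v\beta))_{|v|=m}$. Consider a tiling of $n=m+2l$ positions by $m$ single letters and $l$ pairs. Its contribution to $(r^ny_w(t))_{|w|=n}$ has norm at most
$$r^{m+2l}\,(|\varepsilon|\sqrt d/r)^l\,r^{-m(m+1)/2}x_m=\nu^l\,r^{-m(m-1)/2}x_m .$$
There are $\binom{m+l}{l}$ such tilings, and $\sum_l\binom{m+l}{l}\nu^l=(1-\nu)^{-m-1}$. The triangle and Cauchy–Schwarz inequalities give
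$$\sum_wr^{2|w|}\mathbb Ey_w(t)^2\le\sum_m\omega_ma_m(t),\qquad\omega_m=\frac{2^{m+1}\,r^{-m(m-1)}}{(1-\nu)^{2m+2}} .$$
The right side is a finite sum, so Lemma B.1 applies. With $\mu=\chi(1-\nu^2)>0$, it yields
$$V'\ge\mu(V-a_0)-\chi\nu^2a_0\ge\mu V-a_0 .$$
Also $V(0)\ge r^{-2}a_1(0)$, because $P_i=e_i/r$. Hence, for every $L>0$,
$$a_1(0)\le r^2\int_0^Le^{-\mu s}a_0(s)\,ds+r^2e^{-\mu L}\sum_m\omega_ma_m(L).$$
Apply this to $\delta_{\sqrt h}A_w\beta^t$, take expectations, and sum over $|w|=j$. By (A.4) and (A.5),
$$h\,a_{j+1}(t)\le r^2\int_0^Le^{-\mu s}a_j(t+hs)\,ds+r^2e^{-\mu L}\sum_m\omega_mh^ma_{j+m}(t+hL). \tag{B.2}$$

*Step 2: absorbing the remainder.* By scaling, take $T=1$. Put $H=8r^2/\mu$. Since $r>1$, the series $\sum_m\omega_m(2H)^mm!$ converges. Choose $L\ge1$ so that
$$2r^2e^{-\mu L}\sum_m\omega_m(2H)^mm!\le H/4,$$
and set $R=4HL$. Define
$$I_j=\int_0^1(1-t)^{j+1}a_j(t)\,dt,\qquad J=\max_{j\ge0}\frac{I_j}{R^jj!}.$$
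The maximum is finite because $\beta$ is a polynomial.

Fix $j$ and let $\eta=H/(R(j+1))$. Then $L\eta=1/(4(j+1))$, so $(1-L\eta)^{-j-m-2}\le2^{m+1}$ for every $m\ge0$. Take $h=\eta(1-t)$ in (B.2), multiply by $(1-t)^{j+1}$, and integrate over $[0,1]$. The substitution $1-t'=(1-s\eta)(1-t)$ gives
$$\eta I_{j+1}\le\frac{2r^2}{\mu}I_j+2r^2e^{-\mu L}\sum_m\omega_m(2\eta)^mI_{j+m}.$$
Divide by $R^jj!$ and use $(j+m)!\le j!\,(j+1)^m\,m!$. We obtain
$$H\,\frac{I_{j+1}}{R^{j+1}(j+1)!}\le\frac H4J+\frac H4J .$$
Thus $J\le\max(I_0,J/2)$, and so $J=I_0=[\beta]_1^2$. $\square$

**Lemma B.6.** *There is $\alpha\in(0,1)$ such that, for all $T,h>0$ and $s\ge0$:*

*(a) $\sum_{|w|=j}[A_w\beta]_T^2\le(R/h)^jj!\,[\beta]_{T+h}^2$;*

*(b) $|\beta_\emptyset|\le C_T[\beta]_T$;*

*(c) $[e^{\theta sQ}\beta]_T\le[\beta]_{T+\alpha s}$.*

*Proof.* (a) Apply Lemma B.5 at time $T+h$, and use $(T+h-t)^{j+1}\ge h^j(T-t)$ for $t\le T$.

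(b) The function $m(t)=\mathbb EY_t(\beta)$ satisfies $m(0)=\beta_\emptyset$ and $m'(t)=\theta\,\mathbb EY_t(Q\beta)$. Therefore
$$|\beta_\emptyset|\le\frac4T\int_0^{T/4}|m|\,dt+\int_0^{T/4}|m'|\,dt\le C_T\big([\beta]_{T/2}+[Q\beta]_{T/2}\big).$$
Now apply (a).

(c) For a polynomial $\gamma$, put
$$u=\int_0^TG_t(\gamma)\,dt,\qquad v=\sum_i[A_i\gamma]_T^2,\qquad z=2\theta\int_0^T(T-t)G_t(\gamma,Q\gamma)\,dt .$$
Integrating (A.2) against $T-t$ gives $v+z=u-TG_0(\gamma)\le u$. Next, $G_t(Q\gamma)\le d\sum_iG_t(A_iA_i\gamma)$. Cauchy–Schwarz and Lemma B.5, applied with $j=1$ to each $A_i\gamma$, give
$$z^2\le4\theta^2u\int_0^T(T-t)^2G_t(Q\gamma)\,dt\le4\theta^2dR\,uv\le4R\,uv .$$
If $v\le u/(16R)$, then $z\le u/2$. Otherwise $z\le u-v\le(1-\frac1{16R})u$. In both cases $z\le\alpha u$, where $\alpha=1-\frac1{16R}$.

The derivative of $s'\mapsto[e^{\theta s'Q}\beta]^2_{T+\alpha(s-s')}$ is $z-\alpha u$, evaluated at the current polynomial and horizon. This function is therefore nonincreasing on $[0,s]$. $\square$

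The strict inequality $\alpha<1$ is what allows the next estimates to hold up to the terminal time.

**Lemma B.7.** *(a) Each kernel $f_w$ of $Y_1(\beta)$ has supremum norm and Lipschitz constant at most $C_w[\beta]_1$ on its closed simplex.*

*(b) The function $g(s)=\langle\beta,e^{\theta sq}\rangle$ satisfies $|g^{(m)}(s)|\le C^{m+1}m!\,[\beta]_1$ for all $m\ge0$ and $s\in[0,1]$.*

*Proof.* (a) By (A.3), the kernel and its first derivatives have the form
$$\langle\beta,x_0e^{\theta s_1q}x_1\cdots e^{\theta s_nq}x_n\rangle=\big(A_{x_0}e^{\theta s_1Q}A_{x_1}\cdots e^{\theta s_nQ}A_{x_n}\beta\big)_\emptyset .$$
Here the $x_l$ are fixed polynomials, $s_l\ge0$, and $\sum_ls_l=1$. Put $h=(1-\alpha)/(n+2)$. Apply Lemma B.6(b) with horizon $h$, and then remove the operators one at a time using parts (a) and (c). The final horizon is $(n+2)h+\alpha=1$.

(b) Put $h=(1-\alpha)/2$ and $\gamma=e^{\theta sQ}\beta$. The operator $Q^m$ is a sum of $d^m$ distinct shifts of length $2m$. Lemma B.6 gives
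$$|g^{(m)}(s)|=|\theta|^m\,|(Q^m\gamma)_\emptyset|\le C\,d^{m/2}(R/h)^m\sqrt{(2m)!}\;[\gamma]_{2h}.$$
Finally, $[\gamma]_{2h}\le[\beta]_1$ and $\sqrt{(2m)!}\le2^mm!$. $\square$

**Lemma B.8.** *There is $C=C(d,\theta)$ such that $\max_{0\le t\le1}G_t(\beta)\le C\,G_1(\beta)$.*

*Proof.* We first show that, for some $C$,
$$\beta_\emptyset^2\le[\beta]_1^2+C\,G_1(\beta). \tag{B.3}$$
Otherwise there are polynomials $\beta^{(n)}$ with $\beta^{(n)}_\emptyset=1$, $[\beta^{(n)}]_1\le1$, and $G_1(\beta^{(n)})\to0$. For each $w$, their kernels $f_w^{(n)}$ tend to zero in $L^2$. By Lemma B.7(a), they tend to zero uniformly. Evaluating at $t_1=\dots=t_{|w|}=1$ gives
$$\langle\beta^{(n)},e^{\theta q}e_w\rangle\to0\quad\text{for every }w.$$
In particular, every derivative of $g_n(s)=\langle\beta^{(n)},e^{\theta sq}\rangle$ tends to zero at $s=1$.

By Lemma B.7(b), Taylor expansion, and dominated convergence, this property passes from any point of $[0,1]$ to all points of $[0,1]$ within a fixed distance. After finitely many steps we get $g_n(0)\to0$. This contradicts $g_n(0)=1$ and proves (B.3).

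Now apply (B.3) to $\delta_{\sqrt{1-t}}\,\beta^t$ and take expectations. For $0\le t<1$,
$$G_t(\beta)\le\int_0^1(1-s)\,G_{t+s(1-t)}(\beta)\,ds+CG_1(\beta)\le\tfrac12\max_{0\le s\le1}G_s(\beta)+CG_1(\beta).$$
Taking the supremum over $t$ completes the proof. $\square$

### B.2 Proofs

*Proof of Theorem 1, sufficiency.* First let $X=B$ and $|\theta|=\theta_d$. By Lemma B.4, the closed span at time $T$ contains every iterated Itô integral of $(t,B_t)$. The chaos kernels of these integrals are, up to nonzero constants, all the monomials in $t_1,t_2-t_1,\dots,T-t_k$. Polynomials are dense in $L^2$ of each simplex. The chaos decomposition therefore gives universality.

Fix $K$ and a word $u$. Define $c\in\mathcal H$ by $\langle c,P_w\rangle=\langle e_\emptyset,P_w\rangle$ for $|w|\le K$, and $\langle c,P_w\rangle=0$ otherwise. Then $e_u\delta_\Lambda c$ equals $e_u$ plus terms of order greater than $K$. Moreover,
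$$\liminf_{\Lambda\to\infty}G_T(e_u\delta_\Lambda c)=0.$$
This follows from Lemma B.3 if $u\ne\emptyset$, and from Lemma B.2(a) and (A.4) if $u=\emptyset$. Hence every $S^u_T$ lies in the closed span of the components of order greater than $K$.

If $|\theta|>\theta_d$, start from the critical parameter of the same sign and apply $U_\rho$ with $\rho^2=\theta_d/|\theta|$. This operator maps dense subspaces to dense subspaces. By (A.7), both conclusions hold at $\theta$.

For the OU process, Girsanov's theorem shows that the law of $Z$ has density
$$\Xi=\exp\Big(-\sum_i\frac{\kappa_i}2\big((B^i_T)^2-T\big)-\sum_i\frac{\kappa_i^2}2\int_0^T(B^i_t)^2\,dt\Big)$$
with respect to Wiener measure. The two measures are equivalent, so the signature is the same functional under both. Since $\Xi$ is bounded, $L^2(\mathbb P)$ embeds continuously and densely in $L^2(\Xi\,\mathbb P)$. Both conclusions follow. $\square$

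*Proof of Theorem 2.* If $|\theta|\ge\theta_d$, the preceding proof shows that each component lies in the closed span of the others. If $|\theta|<\theta_d$ and $T=1$, Lemmas B.6 and B.8 give
$$\sum_{|w|=k}\beta_w^2\le C\sum_{|w|=k}[A_w\beta]_{1/2}^2\le C(2R)^kk!\,[\beta]_1^2\le C(2R)^kk!\,G_1(\beta).$$
Scaling gives (4). $\square$

*Proof of Theorem 3.* Take $T=1$ and suppose that $Y_1(\beta^{(n)})\to F$ in $L^2$. By Lemma B.8, the norms $[\beta^{(n)}]_1$ are bounded. By Lemma B.7(a), each kernel converges uniformly to a continuous version of the corresponding kernel of $F$.

Suppose that $F$ has no chaos above order $k$. Differentiating (A.3) in $t_l$ replaces $e_{i_l}$ by $\theta(qe_{i_l}-e_{i_l}q)$. The derivative of a kernel of order $k$ is thus a finite combination of kernels of order $k+2$, evaluated with three equal times. These tend uniformly to zero.

The kernels of $F$ of order $k$ are therefore constants $c_w$. The variable $F-\sum_{|w|=k}c_wS^w_1$ lies in the closed span and has no chaos of order $k$ or higher. Induction proves the first assertion. The two examples belong to the first chaos and have nonconstant kernels, so they are excluded. $\square$

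*Proof of Theorem 1, necessity.* Let $|\theta|<\theta_d$. Theorem 3 covers Brownian motion. For the OU process, choose $\rho<1$ with $|\theta|/\rho^2<\theta_d$. By Theorem 3, some nonzero $F'\in L^2$ is orthogonal to the $(\theta/\rho^2)$-signature of $B$ on $[0,1]$. By (A.7), $F=U_\rho F'$ is nonzero and orthogonal to the $\theta$-signature. Hypercontractivity gives $F\in L^a$ for some $a>2$.

For $0<h<T$, let $F_h$ be the rescaling of $F$ to $[0,h]$, and put
$$E=\Big\{\sup_{h\le t\le T}|B_t-B_h|\le1\Big\},\qquad\Phi=F_h\mathbf 1_E .$$
Then $\Phi\ne0$. Chen's identity and independence give
$$\mathbb E[\Phi S_T]=\mathbb E[F_hS_h]\;\mathbb E[\mathbf 1_ES_{h,T}]=0.$$
On $E$ we have $\Xi^{-1}\le\exp\big(C(1+\sup_{t\le h}|B_t|^2)\big)$, with $C$ independent of $h$. For small $h$, this bound belongs to $L^{a/(a-2)}$. Hölder's inequality then gives $\mathbb E[\Phi^2/\Xi]<\infty$. Thus $\Phi/\Xi$ is a nonzero element of $L^2(\Xi\,\mathbb P)$ that is orthogonal to every component. $\square$

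*Proof of Proposition 1.* By equivalence of measures, take $X=B$. For real $a$ and $b$, solving (A.1) gives
$$\mathcal E^a_t:=\sum_na^nS^{1^n}_t=\exp\big(aB^1_t+(\theta-\tfrac12)a^2t\big),\qquad\sum_{n,m}a^nb^mS_T^{1^n21^m}=\mathcal E^b_T\int_0^T\frac{\mathcal E^a_t}{\mathcal E^b_t}\,dB^2_t ,$$
where $1^n$ denotes $n$ copies of the letter $1$. The last integral is therefore measurable with respect to $S_T$.

Fix $z\in\mathbb R$, take $a-b=h$ and $a+b=z/h$, and let $h\to0$. The integral converges in $L^2$ to $\int_0^Te^{(\theta-1/2)zt}\,dB^2_t$. Since $\theta\ne1/2$, these exponentials span a dense subspace of $L^2[0,T]$. The path of $B^2$ is thus determined by $S_T$. The same argument applies to each coordinate. $\square$

*Proof of Theorem 4.* (a) Choose $\rho<1$ with $|\theta|/\rho^2<\theta_d$. By Theorem 2 and the Riesz representation theorem, there is $F'\in L^2$ with $\mathbb E[F'S_T^{v,\theta/\rho^2}]=\mathbf 1_{\{v=w\}}$ for all $v$. Put $F=\rho^{-|w|}U_\rho F'$. Identity (A.7) holds for every $\Gamma$, so $\mathbb E[FS^{v,\theta}_T]=\mathbf 1_{\{v=w\}}$.

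Let $F_n$ be the value of $F$ on the $n$-th path. The estimator $\tilde\beta_w=N^{-1}\sum_ny_nF_n$ is unbiased. Since $F\in L^a$ for some $a>2$, the variables $y_nF_n$ are bounded in $L^{2a/(a+2)}$ uniformly over $\mathcal B$. This exponent exceeds one. Truncation at a fixed level and a variance bound therefore give uniform convergence in $L^1$.

(b) By Theorem 1, there are $\beta\in\mathcal B$ with $\beta_w=2M$ and with $\mathbb E\langle\beta,S_T\rangle^2$ arbitrarily small. The Kullback–Leibler divergence between the laws of the data under $\beta$ and under $0$ is $N\,\mathbb E\langle\beta,S_T\rangle^2/(2\sigma^2)$. Their total variation distance is thus arbitrarily small. The events $\{|\tilde\beta_w|<M\}$ and $\{|\tilde\beta_w-2M|<M\}$ are disjoint, so the two error probabilities sum to at least one minus that distance. $\square$

*Proof of Theorem 5.* We use the standard compatibility argument (Bühlmann and van de Geer, 2011, Chapter 6), with the compatibility constant supplied by Theorem 2. Put $h=\hat\beta-\beta$, and let
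$$|h|_1=\sum_ws_w|h_w|,\qquad G=\sum_{u,v}h_uh_v\,\mathbb E[S_T^uS_T^v],\qquad\hat G=\frac1N\sum_n\langle h,S_{(n)}\rangle^2.$$
By (4), $\sum_{|w|\le k}s_w|h_w|\le C_0G^{1/2}$, where $C_0\ge1$ does not depend on $K$. Set $\eta=1/(512C_0^2)$.

Conditionally on the paths, the Gaussian tail bound shows that, with probability at least $1-\delta$,
$$\Big|\frac1N\sum_n\xi_nS^w_{(n)}\Big|\le\frac{\lambda\hat s_w}4\quad\text{for all }|w|\le K.$$
By hypercontractivity, each product $S^u_TS^v_T/(s_us_v)$ has second moment at most $9^K$. By Chebyshev's inequality, all their empirical means are within $\eta$ of their expectations, except with probability $9^Kp^2/(N\eta^2)$. This is at most $\delta$ when $C\ge\eta^{-2}$.

Work on the intersection of these two events. Comparing (3) at $\hat\beta$ and at $\beta$ gives
$$\hat G+\frac\lambda2\sum_w\hat s_w|h_w|\le2\lambda\sum_{|w|\le k}\hat s_w|h_w|.$$
Since $s_w/2\le\hat s_w\le2s_w$, we get $\hat G+\lambda|h|_1/4\le4\lambda C_0G^{1/2}$. In particular, $|h|_1\le16C_0G^{1/2}$. Hence
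$$G\le\hat G+\eta|h|_1^2\le4\lambda C_0G^{1/2}+G/2 .$$
It follows that $G^{1/2}\le8C_0\lambda$ and $|h|_1\le128C_0^2\lambda$. $\square$

*Proof of Proposition 2.* Put $s=(1-2\theta)T$ and $v=\operatorname{Var}Z^i_T=(1-e^{-2\kappa_iT})/(2\kappa_i)$. The hypothesis says that $s\ge2v$. We have
$$\sum_na^nS^{i^n}_T=\exp(aZ^i_T-sa^2/2).$$
Every polynomial $\varphi(Z^i_T)$ therefore equals some $\langle\beta,S_T\rangle$ with $\beta_\emptyset=\int\varphi\,d\mathcal N(0,s)$. For the Hermite polynomials $\varphi_n$ that are orthonormal under $\mathcal N(0,v)$, the generating function gives
$$\sum_n\Big(\int\varphi_n\,d\mathcal N(0,s)\Big)^2=\sum_{m\ge0}\binom{2m}{m}4^{-m}\Big(\frac sv-1\Big)^{2m}=\infty .$$
Thus $\beta_\emptyset$ is not bounded by any multiple of $\|\langle\beta,S_T\rangle\|_2$. $\square$
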